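# Sharp speedup exponents for multi-level PFASST applied to dissipative discretizations of linear hyperbolic and parabolic systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parallel full approximation scheme in space and time (PFASST) integrates $L$ time steps at once and leaves the serial work to coarse spatial grids. We determine the exponent with which its speedup can grow in $L$. We consider linear symmetric hyperbolic and parabolic systems with smooth coefficients on the $d$-dimensional torus and a bounded time interval. They are discretized at a fixed CFL number by schemes that are dissipative of order $2r$. Each time step has one processor, and the cost of a sweep is proportional to the size of its grid.

For Galerkin spline coarse levels we prove a smoothing and an approximation property. They yield V-cycles that converge uniformly in $L$, the mesh size and the number of levels, with a diagonal Euler sweep at any CFL number or with repeated arbitrary sweeps at small CFL numbers. With $J$ coarse levels and $\gamma=d/(2r)$, the speedup exponent comes arbitrarily close to $1-1/(1+\gamma+\dots+\gamma^J)$. For constant coefficients, dissipation of exact order $2r$ and at least $r$ quadrature nodes, no cycle built from translation-invariant components and constant-preserving interpolation has a larger exponent. In this setting the parallel efficiency can stay bounded away from zero if and only if $d>2r$.

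## 1. Introduction

Once the spatial parallelization of a simulation stops scaling, further processors can only help if several time steps are computed together. Parareal [1], multigrid reduction in time (MGRIT) [2] and PFASST [3] all do this with a hierarchy of discretizations. PFASST differs from the other two in that every level keeps all time steps. Its coarse levels are cheap because they have fewer unknowns per step, and on each level it applies spectral deferred correction (SDC) sweeps [4] instead of accurate solves.

The speedup formula of Emmett and Minion [3] contains the number of iterations as a parameter. Coarser grids shorten the serial part of the algorithm but raise this number, so the formula alone does not say how much speedup is available. Bolten, Moser and Speck [5] showed that linear two-level PFASST is a multigrid method, and they studied diffusion and advection by block Fourier analysis. They identified an estimate of the parallel performance as the main task ahead. They also left open the treatment of more levels and the proof of smoothing and approximation properties.

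The same authors later proved convergence in the non-stiff and stiff limits, and found that the classical smoothing property fails [6]. Gander, Lunet, Ruprecht and Speck [7] derived error bounds for the scalar test equation, and Kremling and Speck [8] analyzed multi-level SDC on a single step. For parabolic problems there is also a theory of related multigrid methods, see e.g. [9, 10, 11].

Much less is known for hyperbolic problems. Angel, Götschel and Ruprecht [12] showed that, for normal problems without diffusion, spatial coarsening prevents Parareal from being a contraction. For steady advection, Yavneh [13] explained that coarse operators must be especially accurate on smooth characteristic components. De Sterck, Falgout, Krzysik and Schroder used this idea to build MGRIT solvers for advection [14] and for one-dimensional systems [15], supported by Fourier estimates and experiments. We are not aware of a convergence bound for PFASST on hyperbolic systems that is uniform in the number of time steps, nor of matching upper and lower bounds for its speedup.

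The aim of this paper is to provide both, for linear periodic problems with dissipative discretizations at a fixed CFL number. The mechanism is as follows. If the scheme has mesh size $h$ and dissipation of order $2r$, a mode of wavelength $H$ survives for about $(H/h)^{2r}$ time steps. A parallel sweep carries it forward by one step. A grid that just resolves it is $(H/h)^d$ times cheaper than the fine grid. Balancing these quantities over $J$ coarse levels leads to the exponent

$$\sigma_J=1-\frac1{1+\gamma+\dots+\gamma^J},\qquad \gamma=\frac d{2r}.\tag{1}$$

We prove that PFASST attains the speedup $L^{\sigma_J-\delta}$ for every $\delta>0$, also for systems whose coefficients vary in space and time. For constant coefficients we prove that $L^{\sigma_J}$ cannot be exceeded by more than a constant factor, within the class of methods and under the conditions stated in Section 4. For example, first-order schemes for three-dimensional hyperbolic systems admit a speedup proportional to $L$. For the advection example of [5] the optimal exponent is $1/5$ with two levels and $1/4$ with arbitrarily many.

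Section 2 describes the problems and the algorithm. Section 3 proves uniform convergence. It follows Hackbusch's division into smoothing and approximation properties [16], and it lets the number of smoothing steps grow on coarse levels, as in the variable V-cycle [17]. Section 4 contains the two speedup bounds, Section 5 evaluates them for diffusion and advection, and Section 6 concludes.

## 2. PFASST with several levels

### 2.1. Problem class and notation

Let $1/h$ be a power of two and let $\Gamma_0=(h\mathbb Z/\mathbb Z)^d$ be the periodic grid with $N=h^{-d}$ points. The space $V_0$ of functions $\Gamma_0\to\mathbb C^n$ carries the inner product $(v,w)=N^{-1}\sum_x w(x)^*v(x)$ and the norm $\|\cdot\|$. We write $D_1,\dots,D_d$ for the forward difference quotients and consider
$$u'(t)=A(t)u(t)+f(t),\qquad t\in[0,T].$$
The following assumption is an energy form of dissipativity in the sense of Kreiss [18].

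**Definition 1.** Let either $a=1$ and $r\in\mathbb N$, or $a=2$ and $r=1$. Put $p=2r-a$. We call $A$ a *dissipative scheme of type $(a,r)$* if

$$(A(t)v)(x)=\sum_{|\alpha|\le a}\ \sum_{|k|\le k_0}c_{\alpha,k}(t,x)\,(D^\alpha v)(x+kh)\tag{2}$$

and

$$\operatorname{Re}(A(t)v,v)\le C\|v\|^2-c\,h^p\sum_{i=1}^d\|D_i^rv\|^2\tag{3}$$

with $k_0$ and $C,c>0$ independent of $h$ and $t$. The matrices $c_{\alpha,k}$ are smooth functions on the torus and may depend on $h$. They and each of their $x$-derivatives are bounded and Lipschitz continuous in $t$, uniformly in $h$.

The case $a=1$ covers hyperbolic problems and $a=2$ parabolic ones, see Section 5. Throughout, $A$ is such a scheme. We fix a CFL number $\mu>0$ and take $L$ steps of size
$$\Delta t=\mu h^a,\qquad L\Delta t\le T.$$

Each step uses the $M$ Gauß–Radau nodes $0<\tau_1<\dots<\tau_M=1$ and the matrix $Q$ with entries $\int_0^{\tau_i}\ell_k(\tau)\,d\tau$, where $\ell_k$ are the Lagrange polynomials. We need two classical facts [19, Section IV.5]. The quadrature has positive weights and is exact up to degree $2M-2$. The stability function of the collocation method satisfies $R(z)=e^z+O(z^{2M})$.

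### 2.2. Sweeps for the composite collocation problem

Let $U_l\in V_0^M$ contain the values at the nodes of the $l$-th step, and let $u_l$ be its last component. Let $\mathbf A_l$ be block diagonal with blocks $A((l-1+\tau_i)\Delta t)$. Matrices of size $M\times M$ act on the node index. As in [5], the composite collocation problem is

$$(\mathbf MU)_l:=U_l-\Delta t\,Q\mathbf A_lU_l-\mathbf 1\otimes u_{l-1}=g_l,\qquad l=1,\dots,L.\tag{4}$$

Here $u_0=0$, and $g$ contains the initial value and the source. For a lower triangular matrix $Q_\Delta$, an SDC sweep on step $l$ is

$$U_l\leftarrow U_l+(I-\Delta t\,Q_\Delta\mathbf A_l)^{-1}\big(g_l+\mathbf 1\otimes u_{l-1}-(I-\Delta t\,Q\mathbf A_l)U_l\big).$$

In a *Jacobi step*, all time steps take $u_{l-1}$ from the previous iterate and perform $n_F$ sweeps in parallel. In a *Gauß–Seidel step*, they are visited in order, take the new $u_{l-1}$ and perform $n_C$ sweeps. We set $n_C=2r+1$ and treat two configurations:

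- **(A)** $Q_\Delta=\operatorname{diag}(\tau_1,\dots,\tau_M)$ and $n_F=1$, with any $\mu>0$. This is the diagonal Euler sweep of [20].
- **(B)** Any fixed $Q_\Delta$ and $n_F=2r$, with $\mu\le\mu_0$. This includes the implicit Euler sweep and the LU sweep [21] used in [5].

The threshold $\mu_0\in(0,1]$ depends on the scheme, on $M$ and $Q_\Delta$, and on the spline degree introduced next. It does not depend on $h$, $L$ or the grids.

### 2.3. The hierarchy and the cycle

Choose powers of two $1=m_0<m_1<\dots<m_J\le1/h$ with $J\ge1$. Level $j$ has the mesh size $H_j=m_jh$ and the grid $\Gamma_j=(H_j\mathbb Z/\mathbb Z)^d$ with $N_j=Nm_j^{-d}$ points.

**Definition 2.** Fix an integer $q\ge2r$ and let
$$(B_jv)(x)=m_j^{-d}\sum_{k\in\{0,\dots,m_j-1\}^d}v(x+kh).$$
The space of discrete splines of degree $q$ on level $j$ is
$$V_j=\{B_j^{q+1}z:\ z\in V_0\text{ vanishes outside }\Gamma_j\}.$$
We denote the orthogonal projection onto $V_j$ by $\Pi_j$ and put $A_j(t)=\Pi_jA(t)|_{V_j}$.

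The spaces are nested, because $B_{j+1}$ is the product of $B_j$ and an average of translations by elements of $\Gamma_j$. Interpolation is the inclusion $V_{j+1}\subset V_j$, and restriction is $\Pi_{j+1}$. Replacing $A$ by $A_j$ in (4) defines $\mathbf M_j$. Let $\mathbf S_j$ be the iteration matrix of the corresponding Jacobi step.

For linear problems the FAS correction is the usual coarse-grid correction [5]. One PFASST V-cycle on level $j<J$ therefore reads:

1. Perform $\nu_j$ Jacobi steps.
2. Restrict the residual and apply the cycle on level $j+1$, starting from zero.
3. Add the result to the current iterate.

On level $J$ the cycle consists of one Gauß–Seidel step. The iteration matrices satisfy

$$\mathbf T_j=\big(I-(I-\mathbf T_{j+1})\mathbf M_{j+1}^{-1}\Pi_{j+1}\mathbf M_j\big)\mathbf S_j^{\nu_j}.\tag{5}$$

Below, the positive constants $c,C$ may depend on the bounds in Definition 1, on $d,n,r,M,Q_\Delta,q,\mu,T$ and on a Sobolev index $s$. They never depend on $h,L,J,m_j$ or $\nu_j$. Only finitely many values of $s$ are needed, and we always assume $h\le h_0$ for a sufficiently small constant $h_0$.

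## 3. Multigrid convergence of PFASST

We first collect estimates for the spatial layer and for the collocation layer. We then treat the smoother and the coarse-grid correction, and finally combine them.

### 3.1. The spatial layer

Let $\Lambda_j$ multiply the mode $e_\xi(x)=e^{2\pi i\xi\cdot x}$, $\xi\in\mathbb Z^d$, by
$$\omega_j(\xi)=\Big(1+H_j^{-2}\sum_{i=1}^d\sin^2(\pi H_j\xi_i)\Big)^{1/2}.$$
For real $s$ put $\|v\|_{s,j}=\|\Lambda_j^sv\|$, with inner product $(\cdot,\cdot)_{s,j}$. We omit $j$ when the level is fixed. Since $1\le\omega_j\le C/H_j$, we have the inverse inequality

$$\|v\|_{s+s',j}\le CH_j^{-s'}\|v\|_{s,j}\le Ch^{-s'}\|v\|_{s,j},\qquad s'\ge0.\tag{6}$$

The first lemma contains the usual direct and inverse estimates for splines.

**Lemma 1.** *All powers of $\Lambda_j$ commute with $\Pi_j$. For $0\le s\le q$,*
$$\|v\|_{s,j}\le\|v\|_{s,0}\le C\|v\|_{s,j}\quad(v\in V_j),\qquad \|v-\Pi_jv\|\le CH_j^s\|v\|_{s,0}\quad(v\in V_0).$$

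*Proof.* Write $H=H_j$ and $m=m_j$, and take the frequencies in $(-\frac1{2h},\frac1{2h}]^d$. Call two of them harmonics if they agree modulo $1/H$. Each class of harmonics contains one low frequency $\xi^0\in(-\frac1{2H},\frac1{2H}]^d$. All its other members satisfy $\omega_0(\xi)\ge2|\xi|_\infty\ge1/H$.

The symbol of $B_j$ is $b(\xi)=\prod_i\beta(\xi_i)$, where $\beta(k)=m^{-1}\sum_{l=0}^{m-1}e^{2\pi ilkh}$. We have $|\beta|\le1$ and $h^{-1}|\sin(\pi hk)|\,|\beta(k)|=H^{-1}|\sin(\pi Hk)|$. These relations and Parseval's identity give
$$|b|\,\omega_0\le\omega_j\le\omega_0,\qquad |b(\xi^0)|\ge(2/\pi)^d,\qquad\sum_{\xi\text{ in a class}}|b(\xi)|^2=1.$$

A function lies in $V_j$ exactly if $\hat v=b^{q+1}\hat z$ with $\hat z$ constant on each class. As $\omega_j$ is also constant on each class, the self-adjoint operators $\Lambda_j^s$ leave $V_j$ invariant and commute with $\Pi_j$. On each class,
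$$\sum\omega_0^{2s}|b|^{2q+2}\le\omega_j^{2s}\sum|b|^2=\omega_j^{2s}\le C\sum\omega_j^{2s}|b|^{2q+2}.$$
This proves the norm equivalence.

For $v\in V_0$ choose the spline with $b(\xi^0)^{q+1}\hat z=\hat v(\xi^0)$ on each class. It agrees with $v$ at the low frequencies. At the other frequencies of a class we have $|\hat v|\le(H\omega_0)^s|\hat v|$ and $|b|\le H\omega_j(\xi^0)$. Hence
$$\sum_{\xi\ne\xi^0}|b|^{2q+2}|\hat z|^2\le C\,(H\omega_0(\xi^0))^{2s}\,|\hat v(\xi^0)|^2.$$
Summation over the classes proves the last claim. ∎

Next we show that every level inherits the dissipation of the fine grid, in all of these norms.

**Lemma 2.** *For real $s$ and $v\in V_j$,*

$$\|A_j(t)v\|_s\le C\|v\|_{s+a},\qquad\|(A_j(t)-A_j(t'))v\|_s\le C|t-t'|\,\|v\|_{s+a},\tag{7}$$

$$\operatorname{Re}(A_j(t)v,v)_s\le C\|v\|_s^2-c_1h^p\|v\|_{s+r}^2,\tag{8}$$

*with $c_1>0$. Moreover, $\|A(t)^*v\|_{s,0}\le C\|v\|_{s+a,0}$ for $v\in V_0$. These constants do not depend on $\mu$.*

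*Proof.* The function $\omega_j\ge1$ is $1/h$-periodic and has Lipschitz constant $\pi$. Thus the ratio $\omega_j(\xi+\eta)/\omega_j(\xi)$ and its inverse are at most $1+\pi|\eta|$. By the mean value theorem,
$$|\omega_j(\xi+\eta)^s-\omega_j(\xi)^s|\le C(1+|\eta|)^{|s-1|+1}\,\omega_j(\xi)^{s-1}.$$
Expanding a smooth coefficient $\phi(x)$ in its rapidly converging Fourier series, we obtain

$$\|(\Lambda_j^s\phi\Lambda_j^{-s}-\phi)w\|\le C\|\Lambda_j^{-1}w\|,\qquad w\in V_0.\tag{9}$$

Translations and difference quotients commute with $\Lambda_j$. By (2), (9) and Lemma 1, we therefore have $\Lambda_j^sA\Lambda_j^{-s}=A+E$ with
$$\|Ew\|\le C\|\Lambda_0^a\Lambda_j^{-1}w\|\le C\|w\|_{a-1,j},\qquad w\in V_j.$$

Put $w=\Lambda_j^sv$, so that $\Lambda_j^sA_jv=\Pi_j(A+E)w$. Since $\|Aw\|\le C\|w\|_{a,0}\le C\|w\|_{a,j}$, the first bound in (7) follows. The second follows by the same argument applied to $A(t)-A(t')$. From (3) and $\omega_j\le\omega_0$ we get
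$$\operatorname{Re}(A_jv,v)_s\le C\|w\|^2-ch^p\|w\|_{r,j}^2+C\|w\|_{a-1,j}\|w\|.$$
For $a=1$ this is (8). For $a=2$ we have $r=1$ and $p=0$, and Young's inequality gives (8). Finally, (9) shows that multiplication by $c_{\alpha,k}^*$ is bounded in every norm $\|\cdot\|_{s,0}$, which gives the bound for $A^*$. ∎

### 3.2. The collocation layer

We fix a level and a time step, and write $\mathbf A$ for the block diagonal matrix formed from $A_j$. A vector $U\in V_j^M$ is identified with its interpolation polynomial $U(\tau)$ of degree at most $M-1$. We put
$$\|U\|_s^2=\int_0^1\|U(\tau)\|_s^2\,d\tau.$$
For composite vectors the squares are summed over $l$. Errors are measured in $\|\cdot\|_0$, which is the same on all levels and is a multiple of the space-time $L^2$ norm.

The Radau rule evaluates these integrals exactly, so (7) and (8) carry over to $\mathbf A$. Evaluation at a fixed $\tau$ and multiplication by a fixed $M\times M$ matrix are bounded operations.

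**Lemma 3.** *If $U=\mathbf 1\otimes u+QF$, then for all $W\in V_j^M$*

$$\int_0^1(U',W)_s\,d\tau+(U(0)-u,W(0))_s=\int_0^1(F,W)_s\,d\tau.\tag{10}$$

*For $W=U$, twice the real part of the left-hand side is $\|U(1)\|_s^2-\|u\|_s^2+\|U(0)-u\|_s^2$. Furthermore, $\operatorname{diag}(\tau_1,\dots,\tau_M)=Q(I+\Theta)$, where $\Theta=\tau\,d/d\tau$.*

Identity (10) is the well-known link between Radau collocation and the discontinuous Galerkin method [22]. The last identity restates the action of these matrices on monomials, which is used in [23].

*Proof.* The polynomial $u+\int_0^\tau F$ agrees with $U$ at the nodes. Hence it equals $U+\chi z$, where $\chi(\tau)=\prod_i(\tau-\tau_i)$ and $\chi(0)z=u-U(0)$. So $F=U'+\chi'z$. We have $\chi(1)=0$, and by exactness of the quadrature $\chi$ is orthogonal to all polynomials of degree at most $M-2$. Integration by parts now gives (10). The formula for $W=U$ is a direct computation. The last claim follows from $\tau F(\tau)=\int_0^\tau(F+\Theta F)$. ∎

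**Lemma 4.** *The equation $Y=\mathbf 1\otimes u+\Delta t\,Q\mathbf AY+g$ has a unique solution, and*

$$\|Y(1)\|_s^2+c_1\mu h^{2r}\|Y\|_{s+r}^2\le(1+C\Delta t)\|u\|_s^2+Ch^{-2r}\|g\|_{s-r}^2.\tag{11}$$

*The composite problem satisfies*

$$\|\mathbf M_j^{-1}g\|_0\le Ch^{-2r}\|g\|_{-2r,j}.\tag{12}$$

*Proof.* We use (10) with $W=Y$ and $F=\Delta t\mathbf AY+Q^{-1}g$. Since $\Delta t\,h^p=\mu h^{2r}$, inequality (8) gives
$$\|Y(1)\|_s^2-\|u\|_s^2+2c_1\mu h^{2r}\|Y\|_{s+r}^2\le C\Delta t\|Y\|_s^2+C\|g\|_{s-r}\|Y\|_{s+r}.$$
The equation itself, together with (6) and (7), gives $\|Y\|_s\le\|u\|_s+Ch\|Y\|_{s+1}+\|g\|_s$. For every $\varepsilon>0$ we have $h\omega_j\le\varepsilon+C_\varepsilon(h\omega_j)^r$. Taking $\varepsilon$ small, we find
$$\|Y\|_s\le C\big(\|u\|_s+h^r\|Y\|_{s+r}+h^{-r}\|g\|_{s-r}\big).$$
We insert this above and apply Young's inequality. For $h\le h_0$, the terms with $\|Y\|_{s+r}^2$ on the right are absorbed on the left, and (11) follows. Taking $u=0$ and $g=0$ shows uniqueness, hence existence.

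For (12), take $s=-r$ in (11) for step $l$, multiply by $(1+C\Delta t)^{-l}$ and sum over $l$. The end values telescope, and the weights lie in $[e^{-CT},1]$. ∎

A sweep multiplies the error relative to the local collocation solution by
$$\mathbf K=(I-\Delta t\,Q_\Delta\mathbf A)^{-1}\Delta t\,(Q-Q_\Delta)\mathbf A.$$

**Lemma 5.** *Let $k\in\{2r,2r+1\}$. If $\mu/m_j$ is sufficiently small, then*
$$h^{-2r}\|\mathbf K^kU\|_{s-2r}\le C\mu^km_j^{2r-k}\|U\|_s,$$
*with $C$ independent of $\mu$.*

*Proof.* By (6) and (7),
$$\|\Delta t\mathbf AU\|_s\le C\mu h\|U\|_{s+1}\le C(\mu/m_j)\|U\|_s.$$
A Neumann series gives $\|\mathbf KU\|_s\le C\mu h\|U\|_{s+1}$. We apply this $k$ times and use (6) once more. ∎

### 3.3. The smoothing property

The following estimate concerns regularity in space only. It therefore does not conflict with the failure of the classical smoothing property found in [6].

**Lemma 6.** *In configurations (A) and (B), for $1\le\nu\le T/\Delta t$ and $s\in\{0,q\}$,*
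$$\|\mathbf S_j^\nu U\|_{s,j}\le C\,\big(h\nu^{1/(2r)}\big)^{-s}\|U\|_0.$$

*Proof.* Write $U^+=\mathbf S_jU$. We construct functionals $\mathcal E_s\ge0$ such that

$$\mathcal E_s(U)\le C\|U\|_s^2,\qquad\|U^+\|_s^2\le C\mathcal E_s(U),\qquad\mathcal E_s(U^+)+ch^{2r}\|U^+\|_{s+r}^2\le(1+C\Delta t)\,\mathcal E_s(U).\tag{13}$$

*Configuration (A).* Put $[U_l]_s^2=\int_0^1\tau\|U_l'\|_s^2\,d\tau$ and
$$\mathcal E_s(U)=\sum_l\big(\|u_l\|_s^2+[U_l]_s^2\big).$$
The polynomial degree is fixed, so $\mathcal E_s$ is equivalent to $\|\cdot\|_s^2$.

On step $l$ let $Z=U_l^+-U_l$ and $W=U_l^++\Theta Z$. By the last part of Lemma 3, the sweep reads $U_l^+=\mathbf 1\otimes u_{l-1}+QF$ with
$$F=\Delta t\,(\mathbf AU_l^++\Theta\mathbf AZ)=\Delta t\,\mathbf AW+\Delta t\,(\Theta\mathbf A-\mathbf A\Theta)Z.$$
The matrix $\Theta$ commutes with $A_j(t)$ for frozen $t$. Hence (7) and (6) give
$$\|(\Theta\mathbf A-\mathbf A\Theta)Z\|_s\le C\Delta t\|Z\|_{s+a}\le C\|Z\|_s.$$
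We test (10) with $W$. Note that $W(0)=U_l^+(0)$ and
$$2\operatorname{Re}\int_0^1\big((U_l^+)',\Theta Z\big)_s\,d\tau=[U_l^+]_s^2-[U_l]_s^2+[Z]_s^2.$$
With (8) we obtain
$$\|u_l^+\|_s^2+[U_l^+]_s^2+[Z]_s^2+2c_1\mu h^{2r}\|W\|_{s+r}^2\le\|u_{l-1}\|_s^2+[U_l]_s^2+C\Delta t\big(\|U_l^+\|_s^2+\|U_l\|_s^2\big).$$
Since $\|\Theta Z\|_s\le[Z]_s$, inequality (6) gives $h^r\|U_l^+\|_{s+r}\le h^r\|W\|_{s+r}+C[Z]_s$. Summing over $l$ and absorbing the term $C\Delta t\|U^+\|_s^2$ proves (13).

*Configuration (B).* Let $Y$ be the local collocation solution with initial value $u_{l-1}$ and $g=0$. Then $U_l^+=Y+Z$ with $Z=\mathbf K^{2r}(U_l-Y)$. Put
$$\varphi=h^r\|U_l\|_{s+r},\qquad\varphi_+=h^r\|U_l^+\|_{s+r},\qquad\psi=h^r\|Y\|_{s+r}.$$
By Lemma 5 and (6), each of $h^{-r}\|Z\|_{s-r}$, $\|Z\|_s$ and $h^r\|Z\|_{s+r}$ is at most $C\mu^2(\varphi+\psi)$. We also have $|(Y(1),Z(1))_s|\le\|Y(1)\|_{s+r}\|Z(1)\|_{s-r}$. Therefore
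$$\|u_l^+\|_s^2\le\|Y(1)\|_s^2+C\mu^2(\varphi^2+\psi^2),\qquad\varphi_+^2\le2\psi^2+C\mu^4(\varphi^2+\psi^2),$$
with constants independent of $\mu\le1$. Let $\lambda=c_1\mu/8$. Together with (11), this yields
$$\|u_l^+\|_s^2+2\lambda\varphi_+^2\le(1+C\Delta t)\|u_{l-1}\|_s^2-4\lambda\psi^2+C'\mu^2(\varphi^2+\psi^2),$$
where $C'$ is independent of $\mu$. Choose $\mu_0$ so small that $C'\mu^2\le\lambda$. Then
$$\mathcal E_s(U)=\sum_l\big(\|u_l\|_s^2+\lambda h^{2r}\|U_l\|_{s+r}^2\big)$$
satisfies the last inequality of (13). The first follows from (6). The second follows from $\|Z\|_s\le C(\varphi+\psi)$ and $\psi\le C\|Y\|_s\le C\|u_{l-1}\|_s$, where the last bound is again a Neumann series.

*Conclusion.* Fix an integer $i$ with $ir\ge q$. For $s=0,r,\dots,ir$, the numbers $e_s(k)=(1+C\Delta t)^{-k}\mathcal E_s(\mathbf S_j^kU)$ satisfy
$$e_s(k)+ch^{2r}e_{s+r}(k)\le e_s(k-1).$$
So they are non-increasing in $k$, and for $s<ir$ summation gives $ch^{2r}k\,e_{s+r}(k'+k)\le e_s(k')$. Monotonicity of $e_0$ and (13) prove the lemma for $s=0$. For $\nu>i$ we apply the summed inequality $i$ times with $k=\lfloor(\nu-1)/i\rfloor$ and find
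$$\|\mathbf S_j^\nu U\|_{ir}^2\le Ce_{ir}(\nu-1)\le C(h^{2r}\nu)^{-i}\|U\|_0^2.$$
For $\nu\le i$ the same bound follows from the case $s=0$ and (6). Interpolation between the indices $0$ and $ir$ gives the case $s=q$. ∎

### 3.4. The approximation property and the coarsest level

**Lemma 7.** *For $j<J$ and every composite vector $U$ on level $j$,*
$$\|(I-\mathbf M_{j+1}^{-1}\Pi_{j+1}\mathbf M_j)U\|_0\le C\,m_{j+1}^p\,H_{j+1}^q\,\|U\|_{q,j}.$$

*Proof.* Write $\Pi=\Pi_{j+1}$ and $H=H_{j+1}$. By Lemma 1, $\|U-\Pi U\|_0\le CH^q\|U\|_{q,j}$. It remains to bound $X=\mathbf M_{j+1}^{-1}\Pi\mathbf M_jU-\Pi U$, which solves
$$(\mathbf M_{j+1}X)_l=-\Delta t\,Q\,\Pi\mathbf A_l(U_l-\Pi U_l).$$
For $v\in V_j$ and $w\in V_{j+1}$, Lemmas 1 and 2 give
$$|(A(v-\Pi v),w)|=|(v-\Pi v,\,A^*w-\Pi A^*w)|\le CH^{q+p}\|v\|_{q,0}\|A^*w\|_{p,0}\le CH^{q+p}\|v\|_{q,j}\|w\|_{2r,j+1}.$$
Here we used $p+a=2r\le q$. By duality, $\|\mathbf M_{j+1}X\|_{-2r,j+1}\le C\Delta t\,H^{q+p}\|U\|_{q,j}$. The claim follows from (12), because $\Delta t\,h^{-2r}H^p=\mu m_{j+1}^p$. ∎

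The factor $m_{j+1}^p$ is absent for parabolic problems. For hyperbolic problems it reflects the weak damping of the characteristic components [13]. Its exponent does not depend on $q$, so a high spline degree makes it cheap to compensate.

**Lemma 8.** *If $m_J$ exceeds a suitable constant, then $\|\mathbf T_J\|_0\le C/m_J$.*

*Proof.* Let $\mathbf M_JU=g$, and let $\tilde U$ result from a Gauß–Seidel step started from zero. Let $Y_l$ be the local collocation solution with data $g_l$ and $\tilde u_{l-1}$. Then $\tilde U_l=Y_l-Z_l$ with $Z_l=\mathbf K^{2r+1}Y_l$. With $Z_0=0$, we have
$$(\mathbf M_J(Y-U))_l=-\mathbf 1\otimes Z_{l-1}(1).$$
By (12), (6) and Lemma 5,
$$\|Y-U\|_0+\|Z\|_0\le Ch^{-2r}\|Z\|_{-2r}\le Cm_J^{-1}\big(\|U\|_0+\|Y-U\|_0\big).$$
For large $m_J$ the last term is absorbed, and $\|U-\tilde U\|_0\le Cm_J^{-1}\|U\|_0$ follows. ∎

### 3.5. Assembling the cycle

**Theorem 1.** *Let $A$ be a dissipative scheme of type $(a,r)$. Consider configuration (A) or (B) with the levels of Definition 2, and let $h\le h_0$ and $L,\nu_j\le T/\Delta t$.*

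1. *The two-level method with exact coarse solve satisfies $\|\mathbf T_0\|_0\le Cm_1^{p+q}\nu_0^{-q/(2r)}$.*
2. *For every $\rho>2r(1+p/q)$ and $\eta\in(0,1)$ there is a constant $m_*$, independent of $h$, $L$ and $J$, with the following property. If $m_j\ge m_*^j$ and $\nu_j=\lceil m_{j+1}^\rho\rceil$ on all levels, then the V-cycle satisfies $\|\mathbf T_0\|_0\le\eta$.*

*Proof.* By Lemmas 6 and 7, the two-grid matrix
$$\mathbf T_j^{\rm TG}=(I-\mathbf M_{j+1}^{-1}\Pi_{j+1}\mathbf M_j)\mathbf S_j^{\nu_j}$$
has norm at most $Cm_{j+1}^{p+q}\nu_j^{-q/(2r)}$. This proves the first part.

In the second part this norm is at most $Cm_{j+1}^{-\vartheta}$, with $\vartheta=\rho q/(2r)-p-q>0$. Equation (5) can be written as
$$\mathbf T_j=\mathbf T_j^{\rm TG}+\mathbf T_{j+1}(\mathbf S_j^{\nu_j}-\mathbf T_j^{\rm TG}).$$
Lemma 6 with $s=0$ gives $\|\mathbf T_j\|_0\le Cm_{j+1}^{-\vartheta}+C\|\mathbf T_{j+1}\|_0$. With Lemma 8 we conclude that
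$$\|\mathbf T_0\|_0\le\sum_{j\ge1}(Cm_*^{-\vartheta})^j+C(C/m_*)^J.$$
For large $m_*$, this is at most $\eta$ for all $J\ge1$. ∎

## 4. Parallel speedup

### 4.1. The cost model

As in [3], each time step has one processor and communication is not charged. An operation on one time step takes a time proportional to the number of grid points. This includes the implicit solves, both in PFASST and in the serial reference. To make the upper bound on the speedup independent of our choice of components, we admit a large class of methods.

**Definition 3.** A *PFASST-type method with $J$ coarse levels* uses arbitrary subgroups $\Gamma_0\supset\Gamma_1\supset\dots\supset\Gamma_J$ with $N_j$ elements. An array on level $j$ has one entry for each time step, and each entry is a vector-valued function on $\Gamma_j$. Starting from the array $g$ on level $0$, the method creates new arrays by finitely many linear operations of three kinds.

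- A *parallel operation* on level $j$ takes time $N_j$. Its entry for step $l$ depends on existing level-$j$ entries for the steps $l-1$, $l$ and $l+1$.
- A *serial operation* on level $j$ takes time $LN_j$. It may use all existing level-$j$ entries.
- A *restriction or interpolation* between levels $j$ and $j+1$ takes time $N_j$. It acts on each time step separately.

A last parallel operation on level $0$ writes the result $\tilde U$. If $A$ has constant coefficients, we require that operations on level $j$ commute with translations by $\Gamma_j$, that transfers commute with translations by $\Gamma_{j+1}$, and that interpolation maps constant functions to constant functions.

The method is *contractive* if $\|\tilde U-\mathbf M^{-1}g\|_0\le\frac12\|\mathbf M^{-1}g\|_0$ for all $g$. If its total time is $t_{\rm par}$, its *speedup* is $\mathcal S=LN/t_{\rm par}$ and its *parallel efficiency* is $\mathcal S/L$.

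The reference time $LN$ is that of one serial pass on the fine grid. Repeating a contractive method $k$ times reduces the error by $2^{-k}$, so any other fixed tolerance changes only constants. Definition 3 covers all sweeps, Galerkin or rediscretized coarse operators, coarsening of the nodes, predictors, and any number and shape of cycles. It includes the circulant transfer operators of [5] as well as injection.

**Remark 1.** In terms of spline coefficients, the V-cycle of Section 2.3 is a PFASST-type method. Its mass and stiffness matrices have a bounded number of entries per row. By Section 3.1, the mass matrices are uniformly well conditioned and $\|\Delta tA_j\|\le C$. The coarse matrices can be formed by successive coarsenings by two, in time $O(N)$ on each processor. The linear cost assigned to a sweep is thus as reasonable on the coarse levels as on the fine one.

### 4.2. Attainable speedup

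**Theorem 2.** *Let $A$ be a dissipative scheme of type $(a,r)$, and let $\sigma_J$ be given by (1). In each of the following cases there is a spline degree $q$ such that the statement holds in configurations (A) and (B), with suitable constants $c,L_0>0$, for all $h$ and $L$ with $L_0\le L\le T/\Delta t$.*

1. *For fixed $J\ge1$ and $\delta>0$, there is a contractive V-cycle with $J$ coarse levels and $\mathcal S\ge cL^{\sigma_J-\delta}$. Here $q$, $c$ and $L_0$ may depend on $J$ and $\delta$.*
2. *If $d>2r$, there is a contractive V-cycle with $O(\log\log L)$ levels and $\mathcal S\ge cL$.*

*Proof.* We use Theorem 1 with $\eta=1/2$. By increasing $q$, we can take $\rho$ as close to $2r$ as we wish. The run time satisfies

$$t_{\rm par}\le CN\Big(\sum_{j=0}^{J-1}m_{j+1}^\rho m_j^{-d}+Lm_J^{-d}\Big).\tag{14}$$

In both constructions below we have $m_J^\rho=o(L)$. Since $L\le T/(\mu h^a)$ and $\rho\ge a$, the conditions $\nu_j\le T/\Delta t$, $m_J\le1/h$ and $h\le h_0$ then hold for large $L$.

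For the first part put
$$\gamma'=d/\rho,\qquad G_j=1+\gamma'+\dots+(\gamma')^j,\qquad w=L^{1/G_J}.$$
For $1\le j\le J$, let $m_j$ be the largest power of two not exceeding $w^{G_{j-1}/\rho}$. Up to constant factors, $m_{j+1}^\rho$ equals $w^{G_j}$ and $m_j^d$ equals $w^{G_j-1}$. The ratios $m_{j+1}/m_j$ tend to infinity with $L$, and $m_J^\rho\le w^{G_{J-1}}=o(L)$. So Theorem 1 applies for large $L$. Each term in (14) is $O(w)$, which gives $\mathcal S\ge cL^{1-1/G_J}$. For $\rho$ close to $2r$ this exponent exceeds $\sigma_J-\delta$.

For the second part choose $\rho<d$ and $1<\kappa<d/\rho$. Fix a large power of two $m_1$, and let $m_{j+1}$ be the largest power of two not exceeding $m_j^\kappa$. If $m_1$ is large enough, then $m_1\ge m_*$ and
$$m_{j+1}\ge m_j^{(1+\kappa)/2}\ge m_*m_j\qquad(j\ge1).$$
Let $J$ be the first index with $m_J^d\ge L$. Then $J=O(\log\log L)$. For large $L$ we have $J\ge2$ and $m_J^\rho\le m_{J-1}^{\kappa\rho}\le L^{\kappa\rho/d}=o(L)$. The bracket in (14) is at most $m_1^\rho+\sum_{j\ge1}m_j^{\kappa\rho-d}+1$, which is bounded independently of $L$. ∎

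### 4.3. A barrier for all PFASST-type methods

In this subsection we assume in addition that the coefficients in (2) do not depend on $t$ or $x$, and that

$$\operatorname{Re}(Av,v)\ge-C\Big(\|v\|^2+h^p\sum_i\|D_i^rv\|^2\Big),\qquad aM\ge r.\tag{15}$$

The first condition says that the order of dissipation is exactly $2r$. The second ensures that the time discretization adds no dissipation of lower order.

For $1\le j\le J+1$, let $k_j$ be the number of parallel operations on the levels $0,\dots,j-1$, plus $L$ times the number of serial operations on these levels. Put $x_j=N/N_j$ for $0\le j\le J$ and $x_{J+1}=\infty$.

**Lemma 9.** *Every contractive PFASST-type method satisfies $k_j\ge c\min(L,x_j^{1/\gamma})$ for $1\le j\le J+1$. The constant does not depend on the method.*

*Proof.* Let first $j\le J$. Since $k_j\ge1$, we may assume that $\theta=(N_j/N)^{1/d}$ is small. We may also assume that there is no serial operation on the levels $0,\dots,j-1$, for otherwise $k_j\ge L$.

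*A mode that is constant on the coarse grid.* The group $\Gamma_j$ has $N_j$ characters, while the set $\{0,\dots,\lfloor N_j^{1/d}\rfloor\}^d$ has more than $N_j$ elements. Two of these frequencies therefore define the same character. Their difference $\xi\ne0$ satisfies $h|\xi|_\infty\le\theta$ and $e_\xi=1$ on $\Gamma_j$. On $\Gamma_0$ the mode $e_\xi$ has mean zero. Fix a unit vector $z\in\mathbb C^n$, and take $g_1=\mathbf 1\otimes e_\xi z$ and $g_l=0$ for $l>1$. Let $U=\mathbf M^{-1}g$.

*The mode survives.* On this mode $\Delta tA$ acts as an $n\times n$ matrix $Z$. Since $h\le\theta$, we obtain from (2), (3) and (15)
$$\|Z\|\le C\theta^a,\qquad|\operatorname{Re}(y^*Zy)|\le C(\Delta t+\theta^{2r})|y|^2\quad(y\in\mathbb C^n).$$
Moreover, $R(Z)=e^Z+O(\theta^{2aM})$ and $2aM\ge2r$. Hence each step changes $\|u_l\|$ by a factor $1+O(\Delta t+\theta^{2r})$. As $Z$ is small, $\|U_l\|_0$ is comparable to $\|u_l\|$. It follows that

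$$c\le\|U_l\|_0\le C\qquad\text{for }l\le\ell:=\min(L,\lfloor\theta^{-2r}\rfloor).\tag{16}$$

*The coarse levels cannot carry it.* The data are invariant under translations by $\Gamma_j$. By induction over the operations, all entries on the levels $0,\dots,j$ have this invariance, and all entries on the levels $j,\dots,J$ are constant functions. Indeed, a $\Gamma_j$-invariant function on $\Gamma_j$ is constant, and every admissible operation maps constant entries to constant entries.

Consequently, non-constant entries occur only on the levels $0,\dots,j-1$. Initially they occur only for $l=1$, and only a parallel operation on one of these levels can move them, by one step. Thus $\tilde U_l$ is constant in space for $l>k_j+1$.

Each $U_l$ is orthogonal to the constants, so $\|U-\tilde U\|_0^2\ge\sum_{l>k_j+1}\|U_l\|_0^2$. Contractivity and (16) now give
$$\sum_{l\le k_j+1}\|U_l\|_0^2\ge\tfrac34\|U\|_0^2\ge c\ell.$$
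By (16), either $k_j+1\ge\ell$ or $C(k_j+1)\ge c\ell$. Since $\theta^{-2r}=x_j^{1/\gamma}$ and $k_j\ge1$, the claim follows.

For $j=J+1$ we use $\xi=0$ and $\theta=h$. Then (16) holds with $\ell\ge cL$, because $h^{-2r}\ge h^{-a}\ge cL$. Without serial operations, linearity gives $\tilde U_l=0$ for $l>k_{J+1}+1$, and the same argument applies. ∎

**Theorem 3.** *Let $A$ be a dissipative scheme of type $(a,r)$ with constant coefficients, let (15) hold, and let $h\le h_0$ and $2\le L\le T/\Delta t$. Then every contractive PFASST-type method with $J$ coarse levels satisfies*
$$\mathcal S\le CL^{\sigma_J}.$$
*If $d=2r$, it also satisfies $\mathcal S\le CL/\log L$. The constant depends neither on the method nor on $J$, $h$ or $L$.*

*Proof.* We have $t_{\rm par}\ge k_jN_{j-1}$ for every $j$. Put $w=t_{\rm par}/(cN)$, with $c$ from Lemma 9. Then
$$w\,x_{j-1}\ge\min(L,x_j^{1/\gamma}),\qquad1\le j\le J+1.$$
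Let $j_*$ be the first index with $x_j^{1/\gamma}\ge L$. For $1\le j<j_*$ we have $x_j\le(wx_{j-1})^\gamma$. Since $x_0=1$, induction gives $x_j\le w^{\gamma+\dots+\gamma^j}$. Therefore
$$L\le w\,x_{j_*-1}\le w^{1+\gamma+\dots+\gamma^{j_*-1}}.$$
This forces $w\ge1$ and hence $w\ge L^{1-\sigma_J}$. The first claim follows from $\mathcal S=L/(cw)$.

Now let $\gamma=1$ and put $k_0=0$. Summation by parts and Lemma 9 give
$$\frac{t_{\rm par}}N\ge\sum_{j=1}^{J+1}\frac{k_j-k_{j-1}}{x_{j-1}}=\sum_{j=1}^{J+1}k_j\Big(\frac1{x_{j-1}}-\frac1{x_j}\Big)\ge c\sum_{j=1}^{j_*-1}\Big(\frac{x_j}{x_{j-1}}-1\Big)+\frac{cL}{x_{j_*-1}}.$$
As $y-1\ge\log y$, the right-hand side is at least $c\log L$. ∎

**Corollary 1.** *Under the assumptions of Theorem 3, the following statements hold for contractive PFASST-type methods as $L\to\infty$ with $L\Delta t\le T$.*

1. *The supremum of the attainable speedup exponents is $\sigma_J$ with $J$ coarse levels, and $\min(1,d/(2r))$ if the number of levels is free.*
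2. *The parallel efficiency can stay bounded away from zero if and only if $d>2r$. In that case a number of levels of order $\log\log L$ is necessary and sufficient.*

*Proof.* We have $\sup_J\sigma_J=\min(1,\gamma)$. Hence everything except the necessary number of levels follows directly from Theorems 2 and 3. If $\gamma>1$ and $\mathcal S\ge cL$, Theorem 3 gives $1+\gamma+\dots+\gamma^J\ge c\log L$. This implies $J\ge\log\log L/\log\gamma-C$. ∎

## 5. Model problems

We evaluate the results for the two model problems of [5] and their multi-dimensional versions.

### 5.1. Diffusion problem

Let $A=-\sum_{i,k}D_i^*\alpha_{ik}(t,x)D_k$ with a smooth, uniformly positive definite matrix $(\alpha_{ik})$. By the discrete product rule, $A$ has the form (2), and it is dissipative of type $(2,1)$. Lower-order terms with smooth coefficients may be added. For constant coefficients, (15) holds for every $M$.

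Thus $\gamma=d/2$ when $\Delta t/h^2$ is fixed. In one dimension the speedup for the heat equation is at most $C\sqrt L$, however many levels are used. In three dimensions it can be proportional to $L$, whereas two levels give at most $CL^{3/5}$.

### 5.2. Advection problem and hyperbolic systems

Consider
$$u_t=\sum_{i=1}^d\alpha_i(t,x)\,\partial_iu+\alpha_0(t,x)\,u+f$$
with smooth coefficients and Hermitian $\alpha_1,\dots,\alpha_d$. Advection, linear acoustics and Maxwell's equations can be written in this form. Let $D_i^c$ be the central difference quotient of order $2r$, and let $\varepsilon_i(t,x)$ be smooth, Hermitian and uniformly positive definite. The scheme
$$A=\sum_i\alpha_iD_i^c+\alpha_0-h^{2r-1}\sum_i(D_i^*)^r\varepsilon_iD_i^r$$
has order of accuracy $2r-1$.

It has the form (2) with $a=1$, because $D_i^c$ is a combination of translates of $D_i$, and $hD_i$ is a combination of translations. Since $D_i^c$ is skew-adjoint, the Hermitian part of $\alpha_iD_i^c$ is the bounded operator $\frac12(\alpha_iD_i^c-D_i^c\alpha_i)$. Hence $A$ is dissipative of type $(1,r)$, and Theorems 1 and 2 apply. For constant coefficients and $M\ge r$, Theorem 3 applies as well.

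For $r=1$ and scalar $\varepsilon_i$ this is a scheme of Lax–Friedrichs type. For scalar advection with constant speed $\alpha_1$, the choices $r=1$, $\varepsilon_1=|\alpha_1|/2$ and $r=2$, $\varepsilon_1=|\alpha_1|/12$ give the upwind schemes of order one and three. The optimal exponents are as follows.

| Scheme | $d$ | 2 levels | 3 levels | any number of levels |
|---|---|---|---|---|
| diffusion, or first-order hyperbolic | 1 | 1/3 | 3/7 | 1/2 |
| | 2 | 1/2 | 2/3 | 1 (efficiency tends to zero) |
| | 3 | 3/5 | 15/19 | 1 (efficiency bounded below) |
| third-order hyperbolic | 1 | 1/5 | 5/21 | 1/4 |
| | 2 | 1/3 | 3/7 | 1/2 |
| | 3 | 3/7 | 21/37 | 3/4 |

The advection example of [5] uses a third-order upwind scheme in one dimension with $M=5$, which is the fourth row.

**Remark 2.** These exponents refer to the solution of the discrete system (4) for all right-hand sides, including sources that excite fine scales in every step. For a particular smooth solution a coarser discretization may already be accurate enough, a point stressed in [12]. The theorems make no statement about that comparison.

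## 6. Conclusion and Outlook

We proved smoothing and approximation properties for PFASST with Galerkin spline levels, applied to linear periodic problems with dissipative discretizations at a fixed CFL number. They give multi-level cycles whose contraction number does not depend on the number of time steps or the mesh size, for hyperbolic as well as parabolic systems. For constant coefficients satisfying (15), the resulting speedup exponents are optimal among all methods of Definition 3. They depend only on the number of levels and on the ratio of the dimension to the order of dissipation. The type of the equation enters only through that order and the scaling of $\Delta t$.

The analysis leaves the following questions open.

**Constants.** The results are asymptotic in $L$. We have not estimated the constants, which depend on $T$, $M$, $\mu$ and $q$, and we report no computations. Experiments are needed to see at which $L$ the exponents become visible. The regime $\Delta t\gg h^a$ is not covered.

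**Boundaries and non-linear problems.** The commutator estimate (9) uses periodicity and smooth coefficients. Linearizations about smooth solutions are covered whenever they satisfy Definition 1. Physical boundaries and shocks require new arguments.

**Coarsening across time steps.** Lemma 9 rests on the fact that a parallel operation couples only neighboring steps. It does not apply to methods that merge time steps on coarse levels or communicate over long distances in time. For $d\le2r$, Theorem 3 shows that a speedup proportional to $L$ requires leaving the class of Definition 3, for instance in one of these ways.
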